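\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{Full error analysis without the curse of dimensionality\\ for smoothed hierarchical compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep networks approximate hierarchical compositions of smooth functions of few variables without the curse of dimensionality, and minimizers of the empirical risk learn such functions at dimension-free rates. These results do not control the cost of training. We give a full error analysis in which the sample size and the training cost are both polynomial in the dimension $d$, although the target has order $d$ unknown nonparametric gates, depth of order $\log d$, and unknown wiring. The target is an arbitrary composition along a balanced tree of $\beta$-smooth gates with at most $t$ arguments, where $\beta\ge2$, and each gate is perturbed by a random polynomial of size $\sigma$. For independent input coordinates, a layerwise training algorithm reaches the squared $L^2$-error $d^{O(\log(1/\sigma))}M^{-2\beta/(2\beta+t)}$ from $M$ noisy samples with $d^{O(\log(1/\sigma))}M$ operations. The exponent of $M$ is the minimax exponent. If learning parities with noise is hard, then already for binary trees no polynomial-time algorithm can improve the order $\log(1/\sigma)$ of the exponent of $d$ in the sample size.
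\end{abstract}

\tableofcontents

\section{Introduction}

A mathematical account of a deep learning algorithm has to control three things at once: how well the networks approximate the target, how well a fit to the data generalizes, and whether the training procedure finds such a fit. Beck, Jentzen, \& Kuckuck~\cite{BJK} carried out such a full error analysis for Lipschitz targets and a training procedure which selects the best of many random networks. Jentzen \& Welti~\cite{JW} added stochastic gradient descent (SGD) steps. The bounds in \cite{BJK} suffer from the curse of dimensionality, as its authors point out. What one would like is polynomial tractability in the sense of Novak \& Wo\'zniakowski~\cite{NW}: the number of samples and the number of operations should grow polynomially in the dimension $d$ and in the reciprocal of the accuracy.

Smoothness of the target does not suffice for this (cf.\ Stone~\cite{Stone}). The standard additional hypothesis is hierarchical structure. Mhaskar \& Poggio~\cite{MP} showed that deep networks efficiently approximate functions which are computed by a binary tree of smooth bivariate gates. Schmidt-Hieber~\cite{SH} and Kohler \& Langer~\cite{KL} showed that approximate minimizers of the empirical risk learn compositions of $\beta$-smooth functions of $t$ variables at the rate $M^{-2\beta/(2\beta+t)}$, up to logarithms. These theorems provide no efficient way to find such a minimizer. The recent analysis of gradient descent in \cite{KKM} does control the optimization error, but its rates involve the dimension of the input distribution. Moreover, there is an obstruction. A tree of bivariate gates can compute the parity of an unknown set of variables, and noisy parities are believed to be hard to learn (cf.\ also \cite{Position,LM}).

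In this article we show that the obstruction disappears when the gates are perturbed slightly and at random. This is a smoothed analysis in the sense of Spielman \& Teng~\cite{ST}: the tree and the unperturbed gates are arbitrary, and all bounds are uniform in them. The following theorem states the outcome for binary trees.

\begin{theorem}\label{thm:intro}
Let $\beta\in[2,\infty)$, $R\in[1,\infty)$, $\sigma\in(0,\frac12]$. Then there exists $c\in(0,\infty)$ with the following property. Let $L\in\N$, $d=2^L$, and attach the variables $x_1,\dots,x_d$ in any order to the leaves of the complete binary tree of depth $L$. For every inner node $v$ let $g_v^0\colon[-1,1]^2\to[-\frac12,\frac12]$ have $C^\beta$-norm at most $R$, and let
\begin{equation}\label{eq:introgate}
g_v(a,b)=g_v^0(a,b)+\frac{\sigma}{34^2}\sum_{i,j=0}^{33}\xi_{v,i,j}\,a^ib^j ,
\end{equation}
where the $\xi_{v,i,j}$ are independent and uniformly distributed on $[-1,1]$. Let $f\colon[-1,1]^d\to[-1,1]$ be the function computed by the tree with the gates $g_v$. Let $\mu$ be a product probability measure on $[-1,1]^d$ whose factors have densities bounded by $R$. Given $\xi$, let $(X_m,Y_m)$, $m\in\N$, be i.i.d.\ with $X_1\sim\mu$, $|Y_1|\le1$, and $\E[Y_1\mid X_1,\xi]=f(X_1)$. Then for all $\varepsilon,\delta\in(0,1)$ the algorithm of Section~\ref{sec:algorithm}, which is given neither the tree, nor the gates, nor $\mu$, computes with at most
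\begin{equation}\label{eq:introcost}
(d/\delta)^c\,\varepsilon^{-2-2/\beta}
\end{equation}
samples and operations a function $\hat f$ which satisfies
\begin{equation}
\P\Bigl(\int|\hat f-f|^2\,d\mu>\varepsilon^2\Bigr)\le\delta .
\end{equation}
\end{theorem}

Theorem~\ref{thm:intro} follows from Corollary~\ref{cor:cost}, which rests on our main result, Theorem~\ref{thm:main}. There the gates may have up to $t$ arguments and the dependence on $\sigma$ is explicit: the exponent of $d$ is $O(\log(1/\sigma))$. Both exponents are of the right size. The power of $\varepsilon$ in \eqref{eq:introcost} is the one required to estimate a single bivariate gate \cite{Stone}. Theorem~\ref{thm:lpn} shows that polynomial-time algorithms need $d^{\Omega(\log(1/\sigma))}$ samples for small $\sigma$, provided that learning parities with noise is hard. Proposition~\ref{prop:sq} is an unconditional counterpart for statistical query algorithms.

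The function $\hat f$ is a deep network with one block for each inner node. It is trained in two bottom-up stages. The first stage finds the wiring: a group of nodes is merged if the dependence of the label on this group can be compressed to a short code. The second stage trains the weights of each block by one pass of averaged SGD. Both stages use only the labels $Y_m$. No value of a hidden node is ever observed.

The proof has to overcome two difficulties. First, the value of a hidden node must be recoverable from its effect on the label. The conditional mean of the label is not enough, because the gates need not be monotone. We show that the perturbations above a gate make this conditional mean non-flat on average. The perturbation of that one gate then turns a bounded number of conditional means into a bi-Lipschitz embedding (Proposition~\ref{prop:embedding}). Second, inverting the embedding costs a power of $d$. Paying this at each of the $\log d$ levels would give only a bound of the form $d^{O(\log d)}$. In the first stage we avoid this because inherited errors enter the inversion only at second order. In the second stage the large factor cancels (Proposition~\ref{prop:propagation}).

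The closest earlier results in growing dimension concern discrete or parametric models. Schapire~\cite{Schapire} learned probabilistic read-once formulas of unknown shape under product distributions. Malach \& Shalev-Shwartz~\cite{MSS19} trained networks layer by layer on Boolean trees under a local correlation assumption. Ren, Dandi, Krzakala, \& Lee~\cite{RDKL} proved that layerwise training learns random hierarchy models over a finite alphabet. Daniely~\cite{Daniely} treats hierarchies of observed labels, and Tabanelli et al.~\cite{TDPK} treat hierarchical polynomial features of Gaussian inputs. Smoothed analysis was applied to learning by Kalai, Samorodnitsky, \& Teng~\cite{KST}. It does not always help: under a cryptographic assumption, dense rectified networks of depth three remain hard to learn after a perturbation of their weights \cite{DSV}. We know of no earlier algorithm with cost polynomial in $d$ and $1/\varepsilon$ for smoothed trees of arbitrary smooth gates, even when the tree is known.

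Our result has clear limits. The input coordinates are independent, each variable enters the tree once, and all leaves have the same depth. The training is layerwise, and we make no claim about end-to-end backpropagation. The constant $c$ produced by the proof is very large.

Section~\ref{sec:description} describes the targets and the algorithm. Section~\ref{sec:sources} treats the perturbation and then each source of error in turn. Section~\ref{sec:overall} assembles the estimates and proves the lower bounds.

\section{Hierarchical compositions and deep networks}\label{sec:description}

We introduce the targets in Section~\ref{sec:targets}, their conditional means in Section~\ref{sec:response}, and the training algorithm in Section~\ref{sec:algorithm}. Growing a deep network by fitting small blocks to the label goes back to Ivakhnenko~\cite{Iva}. Merging inputs which have the same statistical relation to the label is used for discrete hierarchical models in, e.g., \cite{RHM,MSS18}.

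\subsection{Smoothed hierarchical compositions}\label{sec:targets}

We write $I=[-1,1]$, $|\cdot|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, and $\#$ for cardinality. With $r=\lceil\beta\rceil-1$, the $C^\beta$-norm $\|g\|_\beta$ is the maximum of the supremum norms of the partial derivatives of order at most $r$ and the $(\beta-r)$-H\"older constants of those of order $r$. For $\beta\ge2$ it controls the Lipschitz constants of $g$ and $\nabla g$. A $C^\beta$-function on a cube $I^m$ extends to $\R^m$ with comparable norm.

\begin{definition}[Balanced tree]\label{def:tree}
A balanced tree of arity at most $t$ is a sequence $V_0,\dots,V_L$ of partitions of $\{1,\dots,d\}$ such that $V_0$ consists of the singletons, $V_L$ consists of one set $o$, and every $v\in V_{k+1}$ is the union of at least $2$ and at most $t$ members of $V_k$. These members are the children of $v$ and siblings of each other. The set $\ch(v)$ of all children of $v$ is called a \emph{family}. A nonempty set $U\subseteq V_k$ with $k<L$ is called \emph{incomplete} if no family is a subset of $U$.
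\end{definition}

Note that $L\le\log_2d$ and that every singleton $U=\{v\}$ with $v\ne o$ is incomplete.

\begin{setting}\label{setting}
Let $t,d\in\{2,3,\dots\}$, $\beta\in[2,\infty)$, $R\in[1,\infty)$, $\sigma\in(0,\frac12]$, $\delta\in(0,1)$, and put
\begin{equation}\label{eq:A}
q=16t+2,\qquad A=\delta^{-1}d^{\log_2(2/\sigma)} .
\end{equation}
Let $V_0,\dots,V_L$ be a balanced tree of arity at most $t$. For every inner node $v$ let $g^0_v\colon I^{\ch(v)}\to[-\frac12,\frac12]$ satisfy $\|g_v^0\|_\beta\le R$, and let
\begin{equation}\label{eq:gate}
g_v(a)=g^0_v(a)+\sigma q^{-t}\sum_{\alpha\in\{0,\dots,q-1\}^{\ch(v)}}\xi_{v,\alpha}\,a^\alpha ,
\end{equation}
where the $\xi_{v,\alpha}$ are independent and uniform on $I$. Define $y_v\colon I^d\to I$ by $y_{\{j\}}(x)=x_j$ and $y_v=g_v((y_u)_{u\in\ch(v)})$, and let $f=y_o$. Let $\mu$ be a deterministic product probability measure on $I^d$ whose factors have densities bounded by $R$. Given $\xi$, let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d.\ with $X\sim\mu$, $|Y|\le1$, and $\E[Y\mid X,\xi]=f(X)$.
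\end{setting}

Setting~\ref{setting} is in force from now on. Conditional means of $Y$ are always taken given $\xi$. For a set $P$ of nodes we write $y_P=(y_p)_{p\in P}$.

The letters $c,C$ denote constants which depend only on $t,\beta,R$ and may change from line to line. We write
\begin{equation}
x\lesssim y\qquad\text{if}\qquad x\le A^cy .
\end{equation}
Thus $d$, $1/\delta$, and $(C/\sigma)^L$ are all $\lesssim1$. We never iterate this notation along the levels of the tree. All gates satisfy $\|g_v\|_\beta\le C$, and we fix a common Lipschitz constant $C_0\ge1$ for them which depends only on $t,\beta,R$.

\subsection{Response functions}\label{sec:response}

\begin{definition}[Response function]\label{def:response}
Let $P\subseteq V_k$, and let $E\subseteq I^d$ be a measurable set with $\mu(E)>0$ which is determined by the coordinates outside $\bigcup P$. For $a\in I^P$, replace the value of each node $p\in P$ by $a_p$, evaluate the rest of the tree, and average the output with respect to $\mu(\,\cdot\mid E)$. We denote the result by $\phi_{P|E}(a)$, and we write $\phi_P$ if $E=I^d$.
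\end{definition}

The function $\phi_P$ does not depend on the gates at or below the nodes of $P$.

\begin{lemma}\label{lem:response}
There is a deterministic number $\Lambda$ with $1\le\Lambda\lesssim1$ such that all response functions with $\#P\le t^2$ satisfy $\|\phi_{P|E}\|_\beta\le\Lambda$. Moreover,
\begin{equation}\label{eq:condmean}
\E\bigl[Y\bigm|(X_j)_{j\in\bigcup P},\ X\in E\bigr]=\phi_{P|E}(y_P(X)).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
Fix the coordinates outside $\bigcup P$. The output is obtained from $a$ by at most $L$ maps $G$, each sending the values of the ancestors of $P$ on one level to those on the next. Each $G$ acts between cubes of dimension at most $t^2$ and has $C^\beta$-norm at most $C$. Hence $\|h\circ G\|_\beta\le C\|h\|_\beta$ for all $h$. Composing from the root downwards gives the bound $C^L$, and averaging preserves it. Identity \eqref{eq:condmean} holds because $\mu$ is a product measure and $f$ depends on the coordinates in $\bigcup P$ only through $y_P$.
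\end{proof}

\subsection{Description of the training algorithm}\label{sec:algorithm}

The algorithm receives $M$ samples and uses the parameters
\begin{equation}\label{eq:parameters}
n=\Bigl\lfloor\frac{M}{3\lfloor\log_2d\rfloor}\Bigr\rfloor,\quad
\eta=A^{-c_*},\quad N=\eta^{-5/4},\quad J=\bigl\lceil n^{1/(2\beta+t)}\bigr\rceil,\quad \Gamma=(q\lceil\beta\rceil)^t,
\end{equation}
where $c_*$ is a sufficiently large constant depending only on $t,\beta,R$. It splits the samples into disjoint batches of size $n$, three for each level. If $n<q$, it returns $\hat f=0$.

\subsubsection{First stage: wiring and codes}

This stage works in rounds $k=0,1,\dots$. Round $k$ starts from a partition $\hat V_k$ of $\{1,\dots,d\}$. Each $v\in\hat V_k$ carries a \emph{code} $\kappa_v$, which is a function of $(x_j)_{j\in v}$. A code takes at most $N$ ordinary values and possibly the value $\bot$, which marks inputs that are too rare to be learned. Initially $\hat V_0=V_0$ and $\kappa_{\{j\}}(x)=\lfloor x_j/\eta\rfloor$.

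For $U\subseteq\hat V_k$, a \emph{cell} of $U$ is a nonempty subset of $I^d$ obtained by prescribing an ordinary value of $\kappa_u$ for every $u\in U$. A cell of a node $v$ is a cell of $\{v\}$. Round $k$ consists of four steps.

\begin{enumerate}[label=(\arabic*)]
\item \emph{Anchors.} Let $Z_1,\dots,Z_q$ be the first $q$ inputs of a fresh batch. For $W\subseteq\hat V_k$ with $\#W\le t(t-1)$ and $i\le q$ put
\begin{equation}
E_{W,i}=\{x\in I^d\colon\kappa_w(x)=\kappa_w(Z_i)\text{ for all }w\in W\}.
\end{equation}
\item \emph{Profiles.} Take a second fresh batch. For every $U\subseteq\hat V_k$ with $2\le\#U\le t$, every cell $Q$ of $U$, and all $W,i$ as above with $W\cap U=\emptyset$, let $T_{W,i}(Q)$ be the mean label of the samples of this batch in $Q\cap E_{W,i}$. Call $Q$ \emph{resolved} if each of these means is based on at least $\eta^{-3}$ samples. The vector $T(Q)=(T_{W,i}(Q))_{W,i}$ is then its \emph{profile}.
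\item \emph{Clusters.} For every such $U$, greedily select a maximal collection of resolved cells whose profiles have pairwise distance greater than $5\eta$. Call them centres. Assign every resolved cell to a centre whose profile is within $5\eta$ of its own. The union of the cells assigned to one centre is a \emph{cluster}. Say that $U$ \emph{compresses} if it has at most $N$ centres.
\item \emph{Merging.} If the inclusion-minimal compressing sets do not partition $\hat V_k$, return $\hat f=0$. Otherwise each of these sets $U$ becomes the family of a new node $v=\bigcup U\in\hat V_{k+1}$. Let $\kappa_v(x)$ be the index of the cluster containing $x$, and let $\kappa_v(x)=\bot$ if there is none.
\end{enumerate}

The stage ends when one node $o$ remains, which takes at most $\lfloor\log_2d\rfloor$ rounds. For an inner node $v$ of the resulting tree, let $W_v$ be the set of all children of the siblings of $v$, with $W_o=\emptyset$. We put
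\begin{equation}\label{eq:Evi}
E_{v,i}=E_{W_v,i},
\end{equation}
using the anchors of the round in which $v$ was created.

\subsubsection{Second stage: weights}

Every node $v$ now receives $q$ real channels $\hat s_{v,1},\dots,\hat s_{v,q}$. These are functions of $(x_j)_{j\in v}$ with values in $I$. For leaves we put $\hat s_{\{j\},i}(x)=x_j$. The inner nodes are treated level by level, with one fresh batch per level.

Let $v$ be an inner node. Partition $I^{\ch(v)}$ into congruent cubes of side length $2/J$. For such a cube $K$ with midpoint $b_K$ and a multi-index $\nu$ of order less than $\beta$, let $\omega_{K,\nu}(b)=\ind_K(b)\,(J(b-b_K))^\nu$. For a cell $Q$ of $\ch(v)$, let $\Phi_Q(x)$ be the vector with the entries
\begin{equation}\label{eq:features}
\ind_Q(x)\;\omega_{K,\nu}\bigl((\hat s_{u,i_u}(x))_{u\in\ch(v)}\bigr),
\end{equation}
indexed by $K$, $\nu$, and $(i_u)_u\in\{1,\dots,q\}^{\ch(v)}$. Let $\Phi_v$ be the concatenation of the vectors $\Phi_Q$. At each $x$ at most $\Gamma$ entries of $\Phi_v(x)$ are nonzero, and all entries lie in $I$.

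To train channel $i$, renumber the batch as $(X_m,Y_m)_{m\le n}$, start from $\theta_0=0$, and perform the SGD steps
\begin{equation}\label{eq:sgd}
\theta_m=\theta_{m-1}-\frac{\ind_{E_{v,i}}(X_m)}{4\Gamma}\bigl(\langle\theta_{m-1},\Phi_v(X_m)\rangle-Y_m\bigr)\Phi_v(X_m).
\end{equation}
With $\bar\theta=\frac1n\sum_{m=0}^{n-1}\theta_m$, set $\hat s_{v,i}=\max\{-1,\min\{1,\langle\bar\theta,\Phi_v\rangle\}\}$. The output of the algorithm is
\begin{equation}
\hat f=\hat s_{o,1}.
\end{equation}
Each block of this network thus consists of piecewise polynomial features, a trained linear layer, and a clipping function. The sets $E_{v,i}$ only select training samples and play no role in the evaluation of $\hat f$.

\section{Analyses of the individual error sources}\label{sec:sources}

Section~\ref{sec:perturbation} contains all that we need from the random perturbation. Its negative moment estimates follow the method of Kaufman~\cite{Kaufman}. The use of random polynomials and a net of pairs of points to obtain an embedding is in the spirit of Sauer, Yorke, \& Casdagli~\cite{SYC}. Section~\ref{sec:wiring} analyzes the first stage. Sections~\ref{sec:approximation} and \ref{sec:sgd} treat the approximation, generalization, and optimization errors of one block in the second stage. Lemma~\ref{lem:sgd} is essentially known. It combines the loss bound of Cesa-Bianchi, Long, \& Warmuth~\cite{CLW} with the variance bound of Bach \& Moulines~\cite{BM}, and we include a short proof.

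\subsection{Analysis of the random perturbation}\label{sec:perturbation}

\subsubsection{Negative moments}

\begin{lemma}\label{lem:moments}
Let $X,X'\sim\mu$ be independent of each other and of $\xi$. Then
\begin{enumerate}[label=(\roman*)]
\item\label{it:energy} for every node $v$ it holds that $\E\bigl[|y_v(X)-y_v(X')|^{-3/4}\bigr]\lesssim1$, and
\item\label{it:flat} for every $P\subseteq V_k$ and all distinct $z,z'\in I^P$ it holds that
\begin{equation}
\E\bigl[|\phi_P(z)-\phi_P(z')|^{-3/4}\bigr]\lesssim|z-z'|^{-3/4}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
If $\zeta$ is uniform on $I$, then for all $a\in\R$ and $b\ne0$ we have
\begin{equation}\label{eq:onestep}
\E\bigl[|a+b\zeta|^{-3/4}\bigr]\le4|b|^{-3/4}.
\end{equation}
For \ref{it:energy} let $\Delta_w=y_w(X)-y_w(X')$. If $u$ is a child of $w$ and $\zeta$ is the variable $\xi_{w,\alpha}$ which multiplies the monomial $a_u$ in \eqref{eq:gate}, then
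\begin{equation}\label{eq:tilt}
\Delta_w=\Delta'+\sigma q^{-t}\zeta\Delta_u,\qquad\text{where $\zeta$ is independent of $(\Delta',\Delta_u)$.}
\end{equation}
By \eqref{eq:onestep}, $\E[|\Delta_w|^{-3/4}]\le(C/\sigma)\E[|\Delta_u|^{-3/4}]$. At a leaf this expectation is at most $C$, since the densities are bounded. At most $L$ steps prove \ref{it:energy}.

For \ref{it:flat} choose $p\in P$ with $|z_p-z_p'|=|z-z'|$. For $w$ on the path from $p$ to $o$, let $\Delta_w$ be the $\mu$-average of the value of $w$ when $z$ is substituted at $P$, minus the same average for $z'$. Then $\Delta_p=z_p-z'_p$ and $\Delta_o=\phi_P(z)-\phi_P(z')$. Since averaging is linear, \eqref{eq:tilt} holds along this path, and the same induction applies.
\end{proof}

\subsubsection{Bi-Lipschitz embeddings of hidden values}

\begin{definition}\label{def:S}
For an incomplete set $U$, let $P(U)$ be the set of parents of its members, and let $W(U)$ be the set of those children of members of $P(U)$ which are not in $U$. Given anchors $Z_1,\dots,Z_q$, define $S_U\colon I^U\to\R^q$ by
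\begin{equation}
S_U(a)=\Bigl(\phi_{U\cup W(U)}\bigl(a,y_{W(U)}(Z_i)\bigr)\Bigr)_{i\le q}.
\end{equation}
For the root put $W(\{o\})=\emptyset$ and $S_{\{o\}}(a)=(a,\dots,a)$.
\end{definition}

\begin{prop}\label{prop:embedding}
There is a deterministic $\gamma\in(0,\frac12]$ with $1/\gamma\lesssim1$ such that, with probability at least $1-\delta/4$,
\begin{enumerate}[label=(\roman*)]
\item\label{it:spread} for every node $v$ and all $r>0$ it holds that
\begin{equation}
(\mu\otimes\mu)\bigl(\{(x,x')\colon|y_v(x)-y_v(x')|\le r\}\bigr)\le r^{3/4}/\gamma ,
\end{equation}
\item\label{it:embed} for the anchors of every round, every incomplete set $U$ with $\#U\le t$, and all $a,a'\in I^U$ it holds that
\begin{equation}\label{eq:embed}
|S_U(a)-S_U(a')|\ge2\gamma|a-a'| .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:embedding}]
We take $\gamma$ to be a sufficiently large negative power of $A$. No implied constant in this proof depends on that power. By Lemma~\ref{lem:moments}\ref{it:energy} and Markov's inequality, outside an event of probability $\lesssim\gamma$ we have $\iint|y_v(x)-y_v(x')|^{-3/4}\,\mu(dx)\,\mu(dx')\le1/\gamma$ for all $v$. This implies \ref{it:spread}.

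For \ref{it:embed} fix a round and a set $U$, and note that the number of such choices is $\lesssim1$. Write $P=P(U)$ and $\vartheta=1/(16t)$. Since $U$ is incomplete, each $p\in P$ has a child $w_p\in W(U)$.

\emph{Step 1: the gates outside $P$.} Let
\begin{equation}
H=\int_{I^P}\int_{I^P}\Bigl(\frac{|z-z'|}{|\phi_P(z)-\phi_P(z')|}\Bigr)^{3/4}\prod_{p\in P}|z_p-z_p'|^{\vartheta-1}\,dz\,dz' .
\end{equation}
Lemma~\ref{lem:moments}\ref{it:flat} gives $\E[H]\lesssim1$. Together with Lemma~\ref{lem:moments}\ref{it:energy} and Markov's inequality, this yields a number $\Theta\lesssim1$ such that, with probability at least $1-\delta/8$ and for all rounds and all $U$ at once,
\begin{equation}\label{eq:goodoutside}
H\le\Theta\qquad\text{and}\qquad|y_{w_p}(Z_i)-y_{w_p}(Z_j)|\ge1/\Theta\quad(p\in P,\ i\ne j).
\end{equation}
For our fixed round and $U$, condition \eqref{eq:goodoutside} involves only the anchors and the variables $\xi_{v,\alpha}$ with $v\notin P$. We condition on all of these and assume \eqref{eq:goodoutside}. This fixes $\phi_P$ and $b_i=y_{W(U)}(Z_i)$.

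\emph{Step 2: one pair of points.} Let $a,a'\in I^U$ satisfy $|a_u-a'_u|\ge\gamma^4$ for all $u\in U$. For $p\in P$ choose $u_p\in U\cap\ch(p)$ for which $h_p=|a_{u_p}-a'_{u_p}|$ is largest, and let $h=\max_ph_p=|a-a'|$. Put
\begin{equation}
G_i=(g_p(a,b_i))_{p\in P},\qquad G'_i=(g_p(a',b_i))_{p\in P},
\end{equation}
where each gate reads the coordinates of its own children. The $i$-th components of $S_U(a)$ and $S_U(a')$ are $\phi_P(G_i)$ and $\phi_P(G_i')$.

In the gate $g_p$ consider the $2q$ monomials which have degree $0$ or $1$ in the argument $u_p$, degree less than $q$ in the argument $w_p$, and degree $0$ in all other arguments. The vector $(G_{i,p},G'_{i,p})_{i\le q}$ is an affine function of the corresponding $2q$ variables $\xi_{p,\alpha}$, with matrix
\begin{equation}
\sigma q^{-t}\begin{pmatrix}1&a_{u_p}\\1&a'_{u_p}\end{pmatrix}\otimes\bigl(y_{w_p}(Z_i)^{j-1}\bigr)_{i,j\le q}.
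\end{equation}
By \eqref{eq:goodoutside} and the Vandermonde formula, its determinant has absolute value $\gtrsim h_p^q$. Also $|G_{i,p}-G'_{i,p}|\le C_0h_p$, and different gates are independent. Hence $(G_i,G_i')_{i\le q}$ has a density whose value at $(z_i,z_i')_{i\le q}$ is $\lesssim\prod_{i\le q}\varrho(z_i,z_i')$, where
\begin{equation}
\varrho(z,z')=\prod_{p\in P}h_p^{-1}\ind_{\{|z_p-z'_p|\le C_0h_p\}} .
\end{equation}
Choose $p_*$ with $h_{p_*}=h$. We have $\prod_ph_p^{-\vartheta}\le\gamma^{-4t\vartheta}=\gamma^{-1/4}$, and the exponents $\vartheta-\frac14$ and $\vartheta-1$ are negative. On the support of $\varrho$ we therefore get
\begin{equation}
h^{3/4}\varrho(z,z')\le\gamma^{-1/4}h_{p_*}^{\vartheta-1/4}\prod_{p\ne p_*}h_p^{\vartheta-1}
\le C\gamma^{-1/4}|z-z'|^{3/4}\prod_{p\in P}|z_p-z_p'|^{\vartheta-1}.
\end{equation}
It follows that the conditional probability of $|S_U(a)-S_U(a')|\le4\gamma h$ is
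\begin{equation}\label{eq:pair}
\lesssim\biggl[\iint\Bigl(\frac{4\gamma h}{|\phi_P(z)-\phi_P(z')|}\Bigr)^{3/4}\varrho(z,z')\,dz\,dz'\biggr]^q
\lesssim(\gamma^{1/2}H)^q\lesssim\gamma^{8t+1}.
\end{equation}

\emph{Step 3: all pairs of points.} The grid $(\gamma^4\mathbb Z\cap I)^U$ contains at most $C\gamma^{-8t}$ pairs. By \eqref{eq:pair}, outside an event of conditional probability $\lesssim\gamma$, we have $|S_U(a)-S_U(a')|\ge4\gamma|a-a'|$ for all pairs of grid points which differ in every coordinate. Any two points of $I^U$ can be moved to such a pair by displacements of at most $2\gamma^4$. Since $S_U$ is $C\Lambda$-Lipschitz by Lemma~\ref{lem:response}, for small $\gamma$ we obtain
\begin{equation}\label{eq:far}
|S_U(a)-S_U(a')|\ge3\gamma|a-a'|\qquad\text{whenever }|a-a'|\ge\gamma^2 .
\end{equation}
For every $a\in I^U$ and every vector $e$ with $|e|=1$, the cube $I^U$ contains a segment of length $\gamma^2$ and direction $e$ within distance $2\gamma^2$ of $a$. As $DS_U$ is $C\Lambda$-Lipschitz, \eqref{eq:far} gives $|DS_U(a)e|\ge3\gamma-C\Lambda\gamma^2$. Taylor's formula then proves \eqref{eq:embed} for $|a-a'|<\gamma^2$ too.

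The total failure probability is at most $\delta/8+A^c\gamma$, and this is at most $\delta/4$ for a suitable $\gamma$.
\end{proof}

\subsection{Analysis of the wiring error}\label{sec:wiring}

Fix $\gamma$ as in Proposition~\ref{prop:embedding}, and put
\begin{equation}\label{eq:rhopi}
\rho_k=(2C_0+14)^k\,\frac{\eta}{\gamma},\qquad\pi=\frac{2N^t\eta^{-3-2t^2}}{n}.
\end{equation}
In this subsection no implied constant depends on $c_*$. In particular $\rho_L\lesssim\eta$. We say that \emph{level $k$ is correct} if $\hat V_k=V_k$ and every $v\in V_k$ satisfies
\begin{equation}\label{eq:invariant}
\sup_{x,x'\in B}|y_v(x)-y_v(x')|\le\rho_k\ \text{ for each cell $B$ of $v$},\qquad\mu(\kappa_v=\bot)\le(\#v-1)\pi .
\end{equation}
Level $0$ is correct. For an inner node $v$ we write $s_{v,i}=\phi_{\{v\}|E_{v,i}}$ (cf.\ \eqref{eq:Evi} and Definition~\ref{def:response}).

\subsubsection{One round with accurate profiles}

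\begin{lemma}\label{lem:round}
Let $c_*$ be sufficiently large and $\pi\le\eta$. Assume that the conclusions of Proposition~\ref{prop:embedding} hold, that level $k<L$ is correct, and that in round $k$
\begin{enumerate}[label=(\alph*)]
\item\label{it:a} no code of an anchor equals $\bot$, and $\mu(E_{W,i})\ge\eta^{2t^2}$ for all $W,i$,
\item\label{it:b} every resolved cell $Q$ has positive measure and $|T_{W,i}(Q)-\E[Y\mid X\in Q\cap E_{W,i}]|\le\eta$ for all entries of its profile, and
\item\label{it:c} for every $U$ the unresolved cells of $U$ have total measure at most $\pi$.
\end{enumerate}
Then level $k+1$ is correct, and every $v\in V_{k+1}$ satisfies
\begin{equation}\label{eq:slope}
\max_{i\le q}|s'_{v,i}(a)|\ge\gamma\qquad(a\in I).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We treat two kinds of sets $U\subseteq V_k$ with $2\le\#U\le t$ together. If $U=\ch(v)$ is a family, put $P=\{v\}$ and $W_*=W_v$, formed in the true tree. If $U$ is incomplete, put $P=U$ and $W_*=W(U)$. In both cases $W_*\subseteq V_k\setminus U$, $\#W_*\le t(t-1)$, and $\bigcup W_*=\bigcup W(P)$. Furthermore, $y_P$ oscillates by at most $C_0\rho_k$ on each cell of $U$.

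Let $F=(\phi_{P|E_{W,i}})_{W,i}$, with the same index set as the profiles. For a resolved cell $Q$ let $\bar y(Q)=\E[y_P(X)\mid X\in Q]$. By \eqref{eq:condmean},
\begin{equation}
\E[Y\mid X\in Q\cap E_{W,i}]=\E[F_{W,i}(y_P(X))\mid X\in Q].
\end{equation}
Expand $F_{W,i}$ around $\bar y(Q)$. The linear term has conditional mean zero, so \ref{it:b} gives
\begin{equation}\label{eq:secondorder}
|T(Q)-F(\bar y(Q))|\le\eta+C\Lambda\rho_k^2\le2\eta .
\end{equation}
The last step holds for large $c_*$ because $\Lambda\rho_k^2\lesssim\eta^2$.

Next, independence shows that
\begin{equation}
F_{W_*,i}(a)=\E\bigl[\phi_{P\cup W(P)}(a,y_{W(P)}(X))\bigm|X\in E_{W_*,i}\bigr].
\end{equation}
On $E_{W_*,i}$ the vector $y_{W(P)}$ is within $C_0\rho_k$ of $y_{W(P)}(Z_i)$, by \ref{it:a} and \eqref{eq:invariant}. The gradient of $\phi_{P\cup W(P)}$ is $C\Lambda$-Lipschitz. Hence $(F_{W_*,i})_{i\le q}-S_P$ has Lipschitz constant at most $C\Lambda\rho_k\le\gamma$. Now \eqref{eq:embed}, which is trivial for $P=\{o\}$, yields
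\begin{equation}\label{eq:colip}
|F(a)-F(a')|\ge\max_{i\le q}|F_{W_*,i}(a)-F_{W_*,i}(a')|\ge\gamma|a-a'| .
\end{equation}
For a family this proves \eqref{eq:slope}.

Two cells $Q,Q'$ in one cluster have profiles within $10\eta$. So \eqref{eq:secondorder} and \eqref{eq:colip} give $|\bar y(Q)-\bar y(Q')|\le14\eta/\gamma$. Consequently
\begin{equation}\label{eq:pure}
\text{$y_P$ oscillates by at most $2C_0\rho_k+14\eta/\gamma\le\rho_{k+1}$ on each cluster.}
\end{equation}

We now count the centres. Suppose that $U$ is a family. By \eqref{eq:secondorder}, distinct centres $Q,Q'$ satisfy $|F(\bar y(Q))-F(\bar y(Q'))|>\eta$. Their means $\bar y(Q)\in I$ are therefore $\eta/(C\Lambda)$-separated. The number of centres is thus $\lesssim\eta^{-1}$, and $U$ compresses if $c_*$ is large.

Suppose that $U$ is incomplete and has $K$ centres. By \ref{it:c} and \eqref{eq:invariant}, the clusters have total measure at least $1-d\pi\ge\frac12$. Two independent inputs thus lie in a common cluster with probability at least $1/(4K)$. On the other hand, $U$ contains two nodes, and their values are independent. By \eqref{eq:pure} and Proposition~\ref{prop:embedding}\ref{it:spread}, the same probability is at most $(\rho_L^{3/4}/\gamma)^2\lesssim\eta^{3/2}$. Hence $K\gtrsim\eta^{-3/2}$, and $U$ does not compress if $c_*$ is large.

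We have shown that all families compress and that every compressing set contains a family. The minimal compressing sets are therefore exactly the families, so $\hat V_{k+1}=V_{k+1}$. The first part of \eqref{eq:invariant} on level $k+1$ is \eqref{eq:pure}. The second follows from
$\mu(\kappa_v=\bot)\le\pi+\sum_{u\in\ch(v)}(\#u-1)\pi\le(\#v-1)\pi$.
\end{proof}

\subsubsection{Recovery of the tree}

\begin{prop}\label{prop:stageone}
Let $c_*$ be sufficiently large and $\pi\le\eta$. Then, with probability at least $1-\delta/2$, the first stage returns the true tree and
\begin{enumerate}[label=(\roman*)]
\item\label{it:osc} for every node $v$, the function $y_v$ oscillates by at most $\sqrt\eta$ on each cell of $v$,
\item\label{it:bot} $\mu(\kappa_o=\bot)\le d\pi$, and
\item\label{it:context} every inner node $v$ satisfies \eqref{eq:slope} and $\mu(E_{v,i})\ge\eta^{2t^2}$ for all $i\le q$.
\end{enumerate}
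\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:stageone}]
Condition on $\xi$ and on the rounds before round $k$, and assume that level $k$ is correct. We bound the probability that one of \ref{it:a}--\ref{it:c} in Lemma~\ref{lem:round} fails.

The anchors are independent of the current codes. The probability that some anchor has the code $\bot$ at some node, or lies in a cell of some node with measure less than $\eta^2$, is at most $qd(d\pi+N\eta^2)\lesssim\eta^{3/4}$. Otherwise \ref{it:a} holds, since $\mu$ is a product measure.

Now condition also on anchors which satisfy \ref{it:a}. There are at most $Cd^{t^2}N^t$ tuples $(U,Q,W,i)$. Given which samples fall into $Q\cap E_{W,i}$, their labels are i.i.d.\ with mean $\E[Y\mid X\in Q\cap E_{W,i}]$. By Hoeffding's inequality~\cite{Hoeffding}, a mean of at least $\eta^{-3}$ such labels deviates by more than $\eta$ with probability at most $2\exp(-1/(2\eta))$. Cells of measure zero almost surely contain no sample. This controls \ref{it:b}.

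If $\mu(Q)\ge\pi N^{-t}$, then the expected number of samples in $Q\cap E_{W,i}$ is at least $2\eta^{-3}$. By the Chernoff bound, the actual number is below $\eta^{-3}$ with probability at most $\exp(-\eta^{-3}/4)$. The remaining cells of $U$ have total measure at most $\pi$. This controls \ref{it:c}.

Summed over all tuples and rounds, these probabilities are $\lesssim\eta^{3/4}$, hence at most $\delta/4$ for large $c_*$. Proposition~\ref{prop:embedding}, Lemma~\ref{lem:round}, and induction on $k$ now give the claim, since $\rho_L\le\sqrt\eta$ for large $c_*$.
\end{proof}

\subsection{Analysis of the approximation error}\label{sec:approximation}

Channel $i$ of the node $v$ estimates $s_{v,i}(y_v)$. We show that on each cell one of the channels determines $y_v$ in a stable way. The objects constructed here are used only in the analysis.

We fix $c_*$ so large that Proposition~\ref{prop:stageone} and inequality \eqref{eq:cutoff} below hold. From now on implied constants may depend on this choice, so that $1/\eta\lesssim1$ and $N\lesssim1$. Throughout this subsection we assume the conclusions of Proposition~\ref{prop:stageone}.

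\subsubsection{Local coordinates for hidden values}

\begin{lemma}\label{lem:chart}
For every inner node $v$ and every cell $B$ of $v$ there exist $i_B\le q$, $\ell_B\ge\gamma$, and a bijection $\psi_B\colon\R\to\R$ such that
\begin{enumerate}[label=(\roman*)]
\item $\psi_B(y_v(x))=s_{v,i_B}(y_v(x))$ for all $x\in B$,
\item\label{it:distortion} $\ell_B/2\le|\psi_B'|\le2\ell_B$ on $\R$, and
\item\label{it:chartnorm} $\psi_B'$ and $(\psi_B^{-1})'$ have $C^{\beta-1}(\R)$-norm $\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
Pick $a_0\in y_v(B)$. By \eqref{eq:slope} there is $i_B$ with $\ell_B=|s'_{v,i_B}(a_0)|\ge\gamma$. Let $s$ be an extension of $s_{v,i_B}$ to $\R$ with $\|s\|_\beta\le C\Lambda$, and let $\tau(a)=s(a_0)+s'(a_0)(a-a_0)$. Fix a smooth function $\chi$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and put
\begin{equation}
\psi_B(a)=\tau(a)+\chi\bigl((a-a_0)/\sqrt\eta\bigr)\bigl(s(a)-\tau(a)\bigr).
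\end{equation}
By Proposition~\ref{prop:stageone}\ref{it:osc}, $\psi_B=s$ on $y_v(B)$. On the support of the cutoff we have $|s-\tau|\le C\Lambda\eta$ and $|s'-\tau'|\le C\Lambda\sqrt\eta$. Hence, on all of $\R$,
\begin{equation}\label{eq:cutoff}
|\psi_B'-s'(a_0)|\le C\Lambda\sqrt\eta\le\gamma/2 .
\end{equation}
This proves \ref{it:distortion} and bijectivity. Item \ref{it:chartnorm} follows from the product rule, the formula for the derivatives of an inverse function, and $\Lambda,1/\gamma,1/\eta\lesssim1$.
\end{proof}

For the root we have $s_{o,i}(a)=a$. For the cells of the root and of the leaves we take $i_B=1$, $\ell_B=1$, and $\psi_B(a)=a$. For every node $v$ we then define the \emph{decoded value} on $\{\kappa_v\ne\bot\}$ by
\begin{equation}\label{eq:decoded}
\hat y_v(x)=\psi_B^{-1}\bigl(\hat s_{v,i_B}(x)\bigr)\qquad(\text{$B$ a cell of $v$},\ x\in B).
\end{equation}
Thus $\hat y_v=y_v$ for leaves, and $\hat y_o=\hat f$ on $\{\kappa_o\ne\bot\}$.

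\subsubsection{Approximation by one block}

\begin{lemma}\label{lem:approx}
Let $v$ be an inner node, let $B$ be a cell of $v$, and let $Q\subseteq B$ be a cell of $\ch(v)$. Then there is a vector $\theta$ with $\|\theta\|_2^2\lesssim J^t$ such that on $Q$
\begin{equation}\label{eq:approx}
\bigl|\langle\theta,\Phi_Q\rangle-s_{v,i_B}(y_v)\bigr|\le C\ell_B\sum_{u\in\ch(v)}|\hat y_u-y_u|+A^cJ^{-\beta}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Write $Q=\bigcap_{u\in\ch(v)}B_u$ with cells $B_u$ of $u$. Extend $g_v$ to $\R^{\ch(v)}$ with $C^\beta$-norm at most $C$, and put
\begin{equation}
G(b)=\psi_B\Bigl(g_v\bigl((\psi_{B_u}^{-1}(b_u))_{u\in\ch(v)}\bigr)\Bigr)\qquad(b\in I^{\ch(v)}).
\end{equation}
Lemma~\ref{lem:chart} and the chain rule give $\|G\|_\beta\lesssim1$. The Taylor polynomials of $G$ at the midpoints of the cubes therefore form a linear combination of the functions $\omega_{K,\nu}$, with at most $CJ^t$ coefficients of size $\lesssim1$, which is uniformly within $A^cJ^{-\beta}$ of $G$. Let $\theta$ have these coefficients in the entries of \eqref{eq:features} with $(i_u)_u=(i_{B_u})_u$ and zeros elsewhere.

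By \eqref{eq:decoded}, on $Q$ the function $\langle\theta,\Phi_Q\rangle$ is within $A^cJ^{-\beta}$ of $\psi_B(g_v((\hat y_u)_u))$. On $Q$ we also have $s_{v,i_B}(y_v)=\psi_B(g_v((y_u)_u))$. Since $\psi_B\circ g_v$ is $C\ell_B$-Lipschitz, \eqref{eq:approx} follows.
\end{proof}

\subsection{Analysis of the generalization and optimization errors}\label{sec:sgd}

\begin{lemma}\label{lem:sgd}
Let $\mathfrak d\in\N$ and let $(\Phi,G,Y)$, $(\Phi_m,G_m,Y_m)$, $m\in\N$, be i.i.d.\ in $\R^{\mathfrak d}\times\R\times\R$ with $\|\Phi\|_2^2\le\Gamma$, $|Y|\le1$, and $\E[Y\mid\Phi,G]=G$. Let $\lambda=1/(4\Gamma)$, $\theta_0=0$,
\begin{equation}
\theta_m=\theta_{m-1}-\lambda\bigl(\langle\theta_{m-1},\Phi_m\rangle-Y_m\bigr)\Phi_m ,
\end{equation}
and $\bar\theta=\frac1n\sum_{m=0}^{n-1}\theta_m$. Then for every $\theta\in\R^{\mathfrak d}$ it holds that
\begin{equation}\label{eq:sgdbound}
\E\bigl[|\langle\bar\theta,\Phi\rangle-G|^2\bigr]\le
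\underbrace{3\,\E\bigl[|\langle\theta,\Phi\rangle-G|^2\bigr]}_{\text{approximation}}
+\underbrace{11\,\Gamma\|\theta\|_2^2/n}_{\text{optimization}}
+\underbrace{4\,\mathfrak d/n}_{\text{generalization}} .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
The recursion is linear in the labels. So $\theta_m=\theta_m'+\theta_m''$, where $\theta'$ is run with the labels $G_m$ and $\theta''$ with the labels $Y_m-G_m$.

Put $e_m=\langle\theta'_{m-1},\Phi_m\rangle-G_m$ and $r_m=\langle\theta,\Phi_m\rangle-G_m$. Then
\begin{equation}
\|\theta'_m-\theta\|_2^2-\|\theta'_{m-1}-\theta\|_2^2\le-2\lambda e_m(e_m-r_m)+\tfrac14\lambda e_m^2\le\lambda\bigl(r_m^2-\tfrac34e_m^2\bigr).
\end{equation}
Summing over $m\le n$ and using Jensen's inequality, we obtain
\begin{equation}\label{eq:bias}
\E\bigl[|\langle\bar\theta',\Phi\rangle-G|^2\bigr]\le\frac1n\sum_{m=1}^n\E[e_m^2]\le\frac43\Bigl(\E[r_1^2]+\frac{4\Gamma\|\theta\|_2^2}{n}\Bigr).
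\end{equation}

Next let $H=\E[\Phi\Phi^\top]$ and $\Sigma_m=\E[\theta_m''(\theta_m'')^\top]$. Given $\Phi$, the variable $Y-G$ has mean zero and second moment at most $1$. If $\Sigma_{m-1}\preceq\lambda\Id$, it follows that
\begin{equation}
\Sigma_m\preceq\lambda\,\E\bigl[(\Id-\lambda\Phi\Phi^\top)^2\bigr]+\lambda^2H\preceq\lambda\Id-\lambda^2(1-\lambda\Gamma)H\preceq\lambda\Id .
\end{equation}
Thus $\Sigma_m\preceq\lambda\Id$ for all $m$. Moreover, $\E[\theta''_{m+j}\mid\theta''_m]=(\Id-\lambda H)^j\theta''_m$ and $\sum_{j\ge0}H(\Id-\lambda H)^j\preceq\lambda^{-1}\Id$. Therefore
\begin{equation}\label{eq:variance}
\E\bigl[\langle\bar\theta'',\Phi\rangle^2\bigr]\le\frac2{n^2}\sum_{m=0}^{n-1}\sum_{j\ge0}\tr\bigl(H(\Id-\lambda H)^j\Sigma_m\bigr)\le\frac{2\mathfrak d}{n}.
\end{equation}
Estimates \eqref{eq:bias} and \eqref{eq:variance} and the inequality $(x+y)^2\le2x^2+2y^2$ prove \eqref{eq:sgdbound}.
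\end{proof}

\section{Analysis of the overall error}\label{sec:overall}

In Section~\ref{sec:propagation} we follow the errors of the blocks from the leaves to the root. This leads to the main result in Section~\ref{sec:speed}. In Section~\ref{sec:lower} we show that the dependence on the size of the perturbation is necessary.

\subsection{Propagation of the error through the network}\label{sec:propagation}

\begin{prop}\label{prop:propagation}
Condition on $\xi$ and on an outcome of the first stage which satisfies the conclusions of Proposition~\ref{prop:stageone}. Then the expectation over the batches of the second stage satisfies
\begin{equation}
\E\Bigl[\int|\hat f-f|^2\,d\mu\Bigr]\lesssim n^{-2\beta/(2\beta+t)} .
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:propagation}]
Let $\epsilon_n=J^{-2\beta}+J^t/n$, so that $\epsilon_n\le Cn^{-2\beta/(2\beta+t)}$, and let
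\begin{equation}
\mathcal E_v=\E\Bigl[\int_{\{\kappa_v\ne\bot\}}|\hat y_v-y_v|^2\,d\mu\Bigr]
\end{equation}
(cf.\ \eqref{eq:decoded}). Fix an inner node $v$, a cell $B$ of $v$, and a cell $Q\subseteq B$ of $\ch(v)$. Write $i=i_B$ and $E=E_{v,i}$, and condition for the moment on the channels of the children of $v$.

In \eqref{eq:sgd}, the coordinates which belong to $Q$ are changed only by samples in $Q\cap E$, and for these samples all other features vanish. These coordinates therefore follow the recursion of Lemma~\ref{lem:sgd} for the triple
\begin{equation}
\bigl(\ind_E(X)\Phi_Q(X),\ \ind_{Q\cap E}(X)\,s_{v,i}(y_v(X)),\ \ind_{Q\cap E}(X)\,Y\bigr),
\end{equation}
with $\mathfrak d\le CJ^t$. The hypothesis on the conditional mean holds by \eqref{eq:condmean}. We apply \eqref{eq:sgdbound} with the vector $\theta$ of Lemma~\ref{lem:approx}.

The set $E$ depends only on coordinates outside $v$, while $\Phi_Q$ and $y_v$ depend only on coordinates in $v$. So both expectations in \eqref{eq:sgdbound} contain the factor $\mu(E)\gtrsim1$, and we divide by it. Clipping does not increase the error, since $s_{v,i}$ takes values in $I$. After averaging over the channels of the children, we obtain
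\begin{equation}\label{eq:cellerror}
\E\Bigl[\int_Q|\hat s_{v,i}-s_{v,i}(y_v)|^2d\mu\Bigr]\le C\ell_B^2\sum_{u\in\ch(v)}\E\Bigl[\int_Q|\hat y_u-y_u|^2d\mu\Bigr]+A^c\epsilon_n .
\end{equation}
By Lemma~\ref{lem:chart}, on $Q$ we have $|\hat y_v-y_v|\le2\ell_B^{-1}|\hat s_{v,i}-s_{v,i}(y_v)|$. The factor $\ell_B^{-2}$ cancels in the first term on the right of \eqref{eq:cellerror}, and it is $\lesssim1$ in the second.

The cells $Q$ considered here partition $\{\kappa_v\ne\bot\}$. There are at most $N^t\lesssim1$ of them, and they lie in $\{\kappa_u\ne\bot\}$ for every child $u$. Summation gives
\begin{equation}
\mathcal E_v\le C\sum_{u\in\ch(v)}\mathcal E_u+A^c\epsilon_n ,
\end{equation}
where $C$ and $c$ depend only on $t,\beta,R$. Since $\mathcal E_v=0$ at the leaves, it follows that $\mathcal E_o\le L(Ct)^LA^c\epsilon_n\lesssim\epsilon_n$. Finally, by Proposition~\ref{prop:stageone}\ref{it:bot} and \eqref{eq:rhopi}, the set $\{\kappa_o=\bot\}$ contributes at most $4d\pi\lesssim1/n$ to the error.
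\end{proof}

\subsection{Convergence rates and computational cost}\label{sec:speed}

As operations we count arithmetic operations, comparisons, integer parts, and memory accesses. The parameters in \eqref{eq:parameters} are regarded as given.

\begin{theorem}\label{thm:main}
For all $t\in\{2,3,\dots\}$, $\beta\in[2,\infty)$, $R\in[1,\infty)$ there exist $c_*,c\in(0,\infty)$ such that the following holds in every instance of Setting~\ref{setting} and for every $M\in\N$, with $A=\delta^{-1}d^{\log_2(2/\sigma)}$. The algorithm of Section~\ref{sec:algorithm} performs at most $A^cM$ operations, and its output satisfies
\begin{equation}\label{eq:main}
\P\Bigl(\int|\hat f-f|^2\,d\mu>A^c\,M^{-2\beta/(2\beta+t)}\Bigr)\le\delta .
\end{equation}
The probability is taken over the perturbation and the samples.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n<q$ or $\pi>\eta$, then $M\lesssim1$. In this case \eqref{eq:main} holds for large $c$, since the integral is at most $4$. Otherwise $M\lesssim n$, and the conclusions of Proposition~\ref{prop:stageone} hold with probability at least $1-\delta/2$. The batches of the second stage are, given $\xi$, independent of the first stage. So Proposition~\ref{prop:propagation}, Markov's inequality, and $2/\delta\lesssim1$ give \eqref{eq:main}.

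It remains to count operations, for every outcome of the data. In each round there are at most $Cd^{t^2}N^t\lesssim1$ profile entries. Computing them takes $\lesssim M$ operations, and clustering and merging take $\lesssim1$. In the second stage there are at most $qd$ weight vectors, each of length at most $CN^tJ^t\lesssim M$. Every feature vector has at most $\Gamma$ nonzero entries, whose positions are given by the codes and by integer parts. Hence a forward pass takes at most $Cd$ operations, and an SGD step changes at most $\Gamma$ coordinates. The average can be accumulated at the same cost, because $\bar\theta=\sum_{m=1}^{n-1}(1-m/n)(\theta_m-\theta_{m-1})$.
\end{proof}

\begin{cor}\label{cor:cost}
There is $c\in(0,\infty)$, depending only on $t,\beta,R$, such that for all $\varepsilon\in(0,1)$
\begin{enumerate}[label=(\roman*)]
\item\label{it:prob} $A^c\varepsilon^{-2-t/\beta}$ samples and operations suffice for $\P(\int|\hat f-f|^2d\mu>\varepsilon^2)\le\delta$, and
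\item\label{it:strong} $d^{\,c\log_2(2/\sigma)}(2/\varepsilon)^{c}$ samples and operations suffice for $\E[\int|\hat f-f|^2d\mu]\le\varepsilon^2$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
For \ref{it:prob} take the least $M$ for which the threshold in \eqref{eq:main} is at most $\varepsilon^2$. For \ref{it:strong} apply \ref{it:prob} with accuracy $\varepsilon/\sqrt2$ and $\delta=\varepsilon^2/8$, and use that the integral is at most $4$.
\end{proof}

For $t=2$ we have $q=34$, so \eqref{eq:gate} becomes \eqref{eq:introgate} and item~\ref{it:prob} gives Theorem~\ref{thm:intro}.

\subsection{Lower bounds for the dependence on the dimension}\label{sec:lower}

In this subsection $t=2$, $d=2^L$ with $L\ge2$, the leaves are in their natural order, and $\sigma\le1/34$. The factors of $\mu$ are uniform on $\{a\colon\frac12\le|a|\le1\}$, and the labels take values in $\{-1,1\}$. We put
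\begin{equation}
\Delta=(34\sigma)^{L/2}=d^{-\frac12\log_2(1/(34\sigma))}.
\end{equation}
The lower bounds hold even if the learner is given the tree, $\mu$, and $\xi$.

\subsubsection{Perturbed parities}

Fix a smooth function $\zeta\colon I\to I$ with $\zeta(a)=\sgn(a)$ for $|a|\ge\frac14$. For $\omega\in\{0,1\}^{d/2}$ define the unperturbed gates as follows. The $j$-th node of $V_1$ has the gate $\frac12\zeta(a)$ if $\omega_j=0$ and $\frac12\zeta(b)$ if $\omega_j=1$. All higher nodes have the gate $\frac12\zeta(a)\zeta(b)$. These gates are admissible once $R\ge R_0$, for a constant $R_0$ depending only on $\beta$. For an inner node $v$, let $\chi_v(x)$ be the product of the signs of the variables below $v$ which are selected by $\omega$.

\begin{lemma}\label{lem:parity}
Let $k=\lceil L/2\rceil$. Then $f\chi_o\ge\frac14$ holds $\mu$-almost everywhere. Moreover, there is a function $G\colon\{-1,1\}^{V_k}\to[-\frac34,\frac34]$ which depends on $\xi$ but not on $\omega$, can be evaluated with $Cd$ operations, and satisfies
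\begin{equation}
\bigl|f-G((\chi_v)_{v\in V_k})\bigr|\le\Delta\qquad\mu\text{-almost everywhere.}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
Each polynomial $g_v-g_v^0$ is bounded by $\sigma\le\frac14$ and is $34\sigma$-Lipschitz. By induction, every inner node satisfies $|y_v-\frac12\chi_v|\le\sigma$ and hence $\zeta(y_v)=\chi_v$. This proves the first claim.

Define $G$ by substituting $\frac12\chi_v$ for $y_v$ at all $v\in V_k$ and evaluating the rest of the tree. The same induction shows that $|G|\le\frac34$ and that the substitution changes no output of an unperturbed gate $g_w^0$ above level $k$. The change is thus at most $\sigma$ on level $k$ and is multiplied by at most $34\sigma$ on each further level. At the root it is at most $(34\sigma)^{L-k+1}\le\Delta$.
\end{proof}

\subsubsection{Polynomial-time algorithms}

In the problem of learning parities with noise (LPN) there is a secret $s\in\{0,1\}^m$. One receives independent pairs $(z,e\,(-1)^{\langle s,z\rangle})$, where $z$ is uniform on $\{0,1\}^m$ and $e$ is an independent sign with $\P(e=-1)=\frac18$. We use the standard LPN assumption (cf.\ \cite{BFKL}) in the following form: no polynomial-time randomized algorithm predicts $(-1)^{\langle s,z\rangle}$ for a fresh uniform $z$ with probability at least $\frac35$, for all large $m$ and all $s$.

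\begin{theorem}\label{thm:lpn}
Let $\beta\ge2$, $R\ge R_0$, $\sigma\in(0,1/34)$, and suppose that the LPN assumption holds. Then there is no algorithm which, for all large $L$ and all admissible unperturbed gates, runs in time polynomial in $d$, uses at most
\begin{equation}
\tfrac15\,d^{\frac12\log_2(1/(34\sigma))}
\end{equation}
samples, and returns with probability at least $\frac9{10}$ a function $\hat f$ which can be evaluated in polynomial time and satisfies $\int|\hat f-f|^2d\mu\le\frac1{64}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
Suppose that such an algorithm exists, and consider an LPN instance. After padding the secret with zeros we may assume that $m=2^{k-1}$ for some $k$. Take $L=2k$, so that $d=4m^2$. Let $\omega=(s,0,\dots,0)$, let $v_*=\{1,\dots,2m\}\in V_k$, and draw $\xi$.

Given $z$, draw an input $X$ from $\mu$ conditioned on $\sgn(X_{2j-1}X_{2j})=(-1)^{z_j}$ for all $j\le m$. Since $z$ is uniform, $X\sim\mu$. We can compute $\chi_v(X)$ for all $v\in V_k\setminus\{v_*\}$, and
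\begin{equation}\label{eq:embedparity}
\chi_{v_*}(X)=(-1)^{\langle s,z\rangle}\prod_{j\le m}\sgn(X_{2j-1}).
\end{equation}
An LPN pair therefore provides $e\,\chi_{v_*}(X)$.

Write $G((\chi_v(X))_v)=a+b\,\chi_{v_*}(X)$. The numbers $a,b$ can be computed from $X$ and $\xi$, and $|a|+|b|\le\frac34$. Draw a label in $\{-1,1\}$ with mean $a+\frac43b\,e\,\chi_{v_*}(X)\in I$. Since $\E[e]=\frac34$, its mean given $X$ and $\xi$ is $G((\chi_v(X))_v)$.

By Lemma~\ref{lem:parity}, given $\xi$, the law of this sample is within total variation distance $\Delta/2$ of the law of a sample for $f$. The algorithm uses at most $1/(5\Delta)$ samples, so it succeeds on the simulated samples with probability at least $\frac45$. When it succeeds, $f\chi_o\ge\frac14$ and Markov's inequality give $\mu(\sgn\hat f\ne\chi_o)\le\frac14$. As $\chi_o=\prod_{v\in V_k}\chi_v$, identity \eqref{eq:embedparity} turns $\sgn\hat f(X)$ into a prediction of $(-1)^{\langle s,z\rangle}$ for a fresh $z$. It is correct with probability at least $\frac45\cdot\frac34=\frac35$, which contradicts the LPN assumption.
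\end{proof}

\subsubsection{Statistical query algorithms}

A statistical query algorithm \cite{Kearns} adaptively submits functions $h\colon I^d\times\{-1,1\}\to I$. For each of them it receives $\E[h(X,Y)\mid\xi]$ up to an adversarial error of at most $\tau$. The next proof uses the Fourier argument of Blum et al.~\cite{BFJKMR}.

\begin{prop}\label{prop:sq}
Let $\tau\ge2\Delta$. For every randomized algorithm which makes at most $K$ statistical queries, there are $\omega$ and admissible answers such that its output satisfies
\begin{equation}
\P\Bigl(\int|\hat f-f|^2\,d\mu\le\tfrac1{64}\Bigr)\le(4K\tau^{-2}+64)\,2^{-\sqrt d/2}.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:sq}]
We may assume that $|\hat f|\le1$. Fix $\xi$ and the internal randomness of the algorithm, and draw $\omega$ uniformly. Inner products below are in $L^2(\mu)$. With $G$ from Lemma~\ref{lem:parity}, expand
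\begin{equation}
\tilde f=G((\chi_v)_{v\in V_k})=\sum_{S\subseteq V_k}G_S\chi_S,\qquad\chi_S=\prod_{v\in S}\chi_v .
\end{equation}
The coefficients $G_S$ do not depend on $\omega$, and $\sum_SG_S^2\le1$.

Products of input signs are orthonormal. A given nonconstant such product can equal $\chi_S$ for only one set $S$, and it does so with probability at most $2^{-2^{k-1}}\le2^{-\sqrt d/2}$. By Bessel's inequality, every fixed function $h_1$ with $|h_1|\le1$ satisfies
\begin{equation}\label{eq:bessel}
\E_\omega\Bigl[\sum_{S\ne\emptyset}\langle h_1,\chi_S\rangle^2\Bigr]\le2^{-\sqrt d/2}.
\end{equation}

Write a query as $h(x,y)=h_0(x)+yh_1(x)$ with $|h_1|\le1$. Consider the run in which every answer is $\int(h_0+G_\emptyset h_1)\,d\mu$. This run does not depend on $\omega$. By Lemma~\ref{lem:parity}, such an answer is admissible unless $|\langle h_1,\tilde f-G_\emptyset\rangle|>\tau/2$. By the Cauchy--Schwarz inequality and \eqref{eq:bessel}, this happens with probability at most $4\tau^{-2}2^{-\sqrt d/2}$ per query. We give these answers as long as they are admissible, and exact answers afterwards.

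If the output of this run has squared error at most $\frac1{64}$, then $\langle\hat f,\chi_o\rangle\ge\frac14-\frac18=\frac18$. By \eqref{eq:bessel} this has probability at most $64\cdot2^{-\sqrt d/2}$. The claimed bound thus holds on average over $\omega$, $\xi$, and the internal randomness, and hence for some $\omega$.
\end{proof}

\end{document}
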